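# Stochastic Localization Posteriors of Every Binary Quadratic Distribution Are Tractable at Logarithmic Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic localization (SL) reduces sampling from a binary quadratic distribution (BQD) to computations on a sequence of posteriors. We determine, up to a constant factor and a $\log\log N$ term, the signal-to-noise ratio at which these posteriors become tractable. Suppose the interaction matrix has operator norm at most $\gamma$. Its signs and graph, and the external field, are arbitrary. We sample the posterior in total variation, in polynomial time and without a warm start, once the signal-to-noise ratio exceeds $C\log(\gamma\log N)$. The same task is NP-hard at ratio $(2-\theta)\log\gamma$, for every fixed $\theta>0$. In contrast, single-site dynamics can need a ratio of order $\gamma$ before they mix rapidly. The algorithm samples the strong couplings by linear programming and restores the weak ones by exchanging clusters between replicas.

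## 1 Introduction

A binary quadratic distribution is a measure

$$\nu(x)\propto e^{-\frac\beta2\langle x,Wx\rangle+\langle x,b\rangle},\qquad x\in\{-1,1\}^N, \tag{1}$$

with $W$ symmetric. Stochastic localization observes a sample $X\sim\nu$ in Gaussian noise at a growing signal-to-noise ratio (SNR) $s$. To simulate the process, one needs the mean of the posterior at each $s$.

Wang, Cui, Zhao and Yu (2025) proposed estimating these means by discrete MCMC, and asked whether SL makes the posteriors of a general BQD easy to sample. Their Poincaré inequalities assume that the posterior field exceeds $2\Gamma$, where $\Gamma=\beta\max_i\sum_{k\ne i}|W_{ik}|$. For $b=0$ and $\Gamma\ge1$, this holds at every coordinate only when $s\gtrsim\Gamma+\log N$. That is late in the process: at $s=(2+o(1))\log N$, the signs of the observation already equal $X$. Guarantees at smaller $s$ are known for bounded-degree graphs and for particular random matrices (Section 5). This leaves the following question.

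*How much signal is needed before the posterior of an arbitrary BQD can be sampled efficiently?*

We show that the answer is logarithmic in the operator norm. If $\|\beta W\|\le\gamma$, then SNR $C\log(\gamma\log N)$ suffices, with a running time whose exponent is an absolute constant (Theorem 4.2). For $\gamma=N^{o(1)}$, the observation at this SNR still has $N^{1-o(1)}$ wrong signs. Conversely, SNR $(2-\theta)\log\gamma$ does not suffice under standard complexity assumptions (Theorem 4.8).

For example, take any interaction matrix of bounded norm with entries of size $N^{-1/2}$, at any fixed temperature. The row-sum condition asks for $s\gtrsim\sqrt N$. Theorem 4.2 asks for $s\gtrsim\log\log N$.

A sharper Poincaré inequality could not give this result, because single-site dynamics can remain exponentially slow until $s$ is of order $\gamma$ (Proposition 4.9). A different sampler is needed.

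## 2 Preliminaries

### 2.1 Notations

For configurations $x,z$, let $x\oplus z=\{i:x_i\neq z_i\}$. The configuration $x^S$ is $x$ with the spins in $S$ flipped. We write $\|\cdot\|$ for Euclidean and operator norms, and $B_S$ for the principal submatrix of $B$ on $S$.

In a graph, $S^+$ is the set $S$ together with its neighbors. The *components* of a vertex set are those of the subgraph it induces. If the maximum degree is at most $\Delta$, each vertex lies in at most $(e\Delta)^m$ connected sets of size $m$.

### 2.2 SL for Sampling

The observation process is $Y_t=\alpha(t)X+\sigma\mathsf B_t$, where $\mathsf B$ is a Brownian motion independent of $X\sim\nu$ (El Alaoui & Montanari, 2022; Grenioux et al., 2024). Put $s=\alpha(t)^2/(\sigma^2t)$ and $y=\alpha(t)Y_t/(\sigma^2t)$. The observation and its posterior are then

$$y\mid X\sim\mathcal N(sX,sI),\qquad \mu_y(x)\propto\nu(x)\,e^{\langle y,x\rangle}.$$

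The schedule $\alpha$ therefore matters only through $s$.

### 2.3 Two Results on Random Subsets

A random set $H\subseteq[N]$ is *$\rho$-spread* if $\mathbb P(T\subseteq H)\le\rho^{|T|}$ for every $T$. Let $R_p\subseteq[N]$ contain each site independently with probability $p$. In both lemmas, $c$ is an absolute constant.

**Lemma 2.1** (Frankston et al., 2021; see also Park & Pham, 2024). *Let $H$ be $\rho$-spread and let $p=c\rho\log(2N)\le1$. With probability at least $1/2$, the set $R_p$ contains a set in the support of the law of $H$.*

**Lemma 2.2** (Tropp, 2008). *If $B$ is symmetric with zero diagonal, then*

$$\mathbb E\|B_{R_p}\|\le c\Big(\log(2N)\max_{i,j}|B_{ij}|+\sqrt{p\log(2N)}\,\max_i\|Be_i\|+p\|B\|\Big).$$

## 3 Posterior Sampling for Binary Quadratic Distributions

Let $N\ge2$, let $\gamma\ge\max\{2,\|\beta W\|\}$, and let $\delta\in(0,1/2]$ be the target accuracy. Let $J$ be $-\beta W$ with its diagonal set to zero, so that $\|J\|\le2\gamma$. For a sufficiently large absolute constant $C_0\ge10^4$, set

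$$M=N/\delta,\qquad K=\lceil C_0\gamma\log M\rceil,\qquad L=\Big\lceil\frac{\log M}{\log K}\Big\rceil,\qquad \tau=K^{-20},\qquad \eta=K^{-8}.$$

**Strong and weak couplings.** Write $J=A+B$, where $A$ keeps the entries with $|J_{ij}|>\tau$. Let $G$ be the graph of nonzero entries of $A$. All graph terms refer to $G$.

Let $w=\operatorname{sign}(y)$ and $\varepsilon=\mathbb P(w_i\ne X_i)\le e^{-s/2}$. The vector $\tilde x=w/(1-2\varepsilon)$ is an unbiased estimate of $X$. Expanding the weak couplings around it gives $\mu_y\propto e^{E+Q}$, where

$$E(x)=\tfrac12\langle x,Ax\rangle+\langle b+y+B\tilde x,\,x\rangle,\qquad Q(x)=\tfrac12\langle x-\tilde x,\,B(x-\tilde x)\rangle. \tag{2}$$

**The reference measure.** Call $F\subseteq[N]$ *scattered* if $|F\cap S|<|S|/4$ for every connected $S$ with $L\le|S|\le2L$. Define

$$\mathcal C=\{x:\ x\oplus w\text{ is scattered}\},\qquad \pi(x)\propto e^{E(x)}\mathbf 1_{\mathcal C}(x).$$

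**The rejection probability.** Let $\psi(0)=0$ and $\psi'(v)=\min\{1,(2-4|v|)_+\}$. Define

$$r(u)=1-(1-\eta)\exp\big(\tfrac\eta2\psi(u/\eta)\big).$$

Then $r$ takes values in $[\eta/2,2\eta]$ and $r(0)=\eta$. Its derivative is bounded by $1$ and is $(4/\eta)$-Lipschitz. Moreover,

$$\frac{1-r(u)}{1-r(-u)}=e^u\qquad\text{for }|u|\le\eta/4. \tag{3}$$

> **Algorithm 1: Posterior sampling by clipped cluster exchange**
>
> **Input:** $J,b,y,s,\gamma,\delta$.
>
> 1. If $s\ge2\log M$, return $w$.
> 2. Draw independent approximate samples $z^0,\dots,z^{K-1}$ from $\pi$ (Theorem 4.4). Set $x\leftarrow z^0$.
> 3. For $k=1,\dots,K-1$, perform a *sweep* with partner $z=z^k$:
>    - List the components of $x\oplus z$ that have fewer than $L$ sites. Copy $z$ into $x$ at all other sites.
>    - Visit the listed components $C$ in increasing order of $\min C$. Replace $x$ by $x^C$ with probability $1-r\big(Q(x^C)-Q(x)\big)$.
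>
> **Output:** $x$.

**Physical intuition.** At logarithmic SNR the external field is too weak to remove metastable states. However, it locates $X$ up to a dilute set of errors. The strong couplings bind these errors into small clusters. The weak couplings act through the field $Bx$, which $B\tilde x$ predicts accurately at every site.

A chain that is out of equilibrium can still be misled, since a slight bias on many spins may add up to a large field on a few. The function $r$ caps the chain's response to any departure from the predicted field. In equilibrium the cap is almost never reached, so the posterior is nearly stationary. Out of equilibrium, the cap forces the chain to forget its starting point.

## 4 Theoretical Analysis

The results locate three scales of SNR:

- Posterior sampling is hard in the worst case at $s=(2-\theta)\log\gamma$.
- It takes polynomial time for every BQD once $s\ge C\log(\gamma\log N)$.
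- Single-site chains can stay exponentially slow up to $s=\gamma/10$.

Section 4.1 states the main theorem and the geometric input to its proof. Section 4.2 treats the strong couplings, Section 4.3 adds the weak ones, and Section 4.4 gives the lower bounds. The proofs are in Appendix A.

### 4.1 Setup and Key Assumptions

**Condition 4.1.** $s\ge10^4\log K$.

This is the only assumption. It follows from $s\ge C\log(\gamma\log(N/\delta))$ for an absolute constant $C$. Running times count arithmetic operations and evaluations of standard functions.

**Theorem 4.2.** *Let $\nu$ be any BQD with $\|\beta W\|\le\gamma$, and assume Condition 4.1. Algorithm 1 runs in time $(N/\delta)^{O(1)}$, with an absolute constant in the exponent. Its output law $\hat\mu_y$ satisfies*

$$\mathbb E_y\,d_{\rm TV}(\hat\mu_y,\mu_y)\le\delta.$$

If $s\ge2\log M$, the error is $\mathbb P(w\ne X)\le Ne^{-s/2}\le\delta$. In the analysis of the algorithm we may therefore assume Condition 4.1 and $s<2\log M$. Then

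$$2\le L\le K\le M\le K^L\le M^2,\qquad 2^K\ge M^{C_0}.$$

Put $\zeta=K^{-50L}\ge M^{-100}$. Given $y$, call a pair $(x,z)$ *typical* if $(x\oplus w)\cup(z\oplus w)$ is scattered and $\|B(x-\tilde x)\|_\infty\le K\tau$.

**Lemma 4.3.** *Given $(X,y)$, let $z^0,\dots,z^{K-1}$ be independent samples from $\pi$.*

*(i) The pair $(X,z^0)$ is typical with probability at least $1-\zeta^2$.*

*(ii) With probability at least $1-2K^2\zeta$, the set $H=\bigcup_k(z^k\oplus X)$ satisfies*

$$\max_i|\{i\}^+\cap H|\le K^2,\qquad \|B_H\|\le K^{-15}. \tag{4}$$

These probabilities include the randomness of $(X,y)$.

### 4.2 Warm-up Case: The Strong Couplings

The entries of $A$ may be far larger than $s$, so the field does not dominate them. We use instead that any two elements of $\mathcal C$ disagree only on small components. This property makes a polynomial-size linear program determine the marginals of $\pi$.

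**Theorem 4.4.** *There is an algorithm running in time $M^{O(1)}$ whose output law $\hat\pi$ satisfies $\mathbb E_y\,d_{\rm TV}(\hat\pi,\pi)\le K^{-5L}$.*

### 4.3 The Full Interaction

The sweeps have two properties. First, they nearly preserve the posterior.

**Lemma 4.5.** *Start step 3 of Algorithm 1 at $X$, with exact independent samples from $\pi$ as partners. The conditional law of the output given $y$ has expected total variation distance at most $NK\zeta^2$ from $\mu_y$.*

Second, they forget their starting point. In this statement the only randomness is that of the acceptance decisions.

**Theorem 4.6.** *Fix $X$, $y$ and a set $H$ satisfying (4). Let $\mathcal X=\{x:x\oplus X\subseteq H\}$, and fix partners $z^1,\dots,z^{K-1}\in\mathcal X$. For any two starting points in $\mathcal X$, the output laws of step 3 are within total variation distance $\zeta$.*

Theorem 4.2 follows by comparing the starting points $z^0$ and $X$. It has two consequences for SL.

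**Corollary 4.7.** *Assume Condition 4.1.*

*(a) The average of $n$ independent outputs of Algorithm 1 estimates the posterior mean $\mathbb E[X\mid y]$ with mean squared error at most $N/n+4N\delta$.*

*(b) Suppose a simulation of SL produces an observation whose law is within $\delta'$ of that of $y$ in total variation. One call to Algorithm 1 then gives a sample within $\delta+\delta'$ of $\nu$.*

So for fixed $\gamma$ and inverse-polynomial accuracy, all the difficulty of sampling from $\nu$ lies in the part of SL with $s=O(\log\log N)$.

### 4.4 Lower Bounds

**Theorem 4.8.** *Fix $\theta\in(0,2)$. Suppose a randomized polynomial-time algorithm samples $\mu_y$ with expected total variation error at most $1/4$, for all BQDs with $\|\beta W\|\le\gamma(N)$, at $s=(2-\theta)\log\gamma(N)$.*

*(a) If $\gamma(N)=N^a$ with $a\in(0,1]$, then $\mathrm{NP}=\mathrm{RP}$.*

*(b) If $\gamma(N)=(\log N)^a$ with $a>15/\theta$, then the randomized exponential time hypothesis fails.*

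In both regimes $\log(\gamma\log N)=O(\log\gamma)$, so Theorem 4.2 is optimal up to a constant factor.

**Proposition 4.9.** *Fix $\gamma\ge40$ and $s\le\gamma/10$. Let $\beta W=-\gamma\mathbf 1\mathbf 1^\top/N$ and $b=0$. With probability tending to one, every single-site chain reversible for $\mu_y$, with flip rates at most one, has spectral gap at most $e^{-\gamma N/10}$.*

## 5 Related Work

**Spectral conditions.** Without observations, Glauber dynamics mixes rapidly when the spectrum of $\beta W$ has width below one (Eldan et al., 2022). Sampling is NP-hard above that width (Galanis et al., 2024). Our results quantify the signal needed to restore tractability at large norm.

**Strong fields and SL posteriors.** Strong random fields give efficient algorithms on lattices and bounded-degree graphs (Helmuth et al., 2021; El Alaoui et al., 2023; Han, 2026). Bandeira et al. (2026) prove mixing for Gibbs measures with high overlap. Davies et al. (2026) and Du et al. (2026) analyze SL posteriors of the high-temperature Sherrington–Kirkpatrick model. Several of these results hold at a field or SNR independent of $N$, so Theorem 4.2 does not subsume them. Its distinguishing features are that the matrix is arbitrary and that the dependence on the norm is logarithmic. Bruna and Han (2024) discuss the hardness of posterior sampling under ill-conditioned linear measurements.

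**Sources of the techniques.**

- Exchanging disagreement clusters between replicas is classical (van den Berg, 1993; Houdayer, 2001). Galanis and Štefankovič (2026) use it to prove weak Poincaré inequalities.
- Certifying marginals by a linear program follows Moitra (2019).
- Union bounds over connected error sets are standard in decoding (Kovalev & Pryadko, 2013).
- Passing to a spread measure by conditioning on a maximal set comes from work on sunflowers (Alweiss et al., 2021).
- The regularity condition in Appendix A.4 is modeled on Talagrand's convex distance. That proof also uses the Rademacher–Menshov dyadic argument and a form of the performance difference identity (Kakade & Langford, 2002).

## 6 Conclusion and Discussion

SL posteriors of arbitrary BQDs become tractable at an SNR logarithmic in the interaction norm, and this order cannot be improved. The guarantee is on average over the observation, which is the form that SL needs.

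The result is theoretical, and its constants are far too large for practice. Two questions remain open. We do not know whether the $\log\log N$ term can be removed for fixed $\gamma$. We also do not determine the leading constant in front of $\log\gamma$, which Theorem 4.8 shows is at least $2$.

## Appendix A. Proofs for Main Theorems

**General proof sketch.** We first compare samples from $\pi$ with the hidden configuration $X$, and show that their disagreements are scattered and weakly coupled (A.1). The first property lets us sample from $\pi$ (A.2) and makes the sweeps nearly stationary (A.3). The second makes each sweep contract an $\ell^2$ gradient bound (A.4).

Every row of $J$ has Euclidean norm at most $2\gamma\le K$. Hence $G$ has maximum degree at most $K^{42}$. The absolute row sums of $A$ are at most $4\gamma^2/\tau$, so $\|B\|\le K^{22}$. Put

$$\Lambda=K^{43},\qquad \rho=e^{-s/20}\le K^{-500}.$$

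We use two facts about scattered sets $F,F'$.

**(S1)** If $S$ is connected and $|S|\le L$, then $|F\cap S^+|<L$. Otherwise, adding $L$ points of $F\cap S^+$ to $S$ gives a connected set of size in $[L,2L]$, at least half of which lies in $F$.

**(S2)** Connected subsets of $F\cup F'$ have fewer than $L$ sites. If $|S|\le L$, connected subsets of $F\cup F'\cup S$ have fewer than $2L$ sites. To see this, apply the definition to a connected subset of size exactly $L$ or $2L$.

### A.1 Proof of Lemma 4.3

**The weak field.** Let $\mathcal G$ be the event $\|B(X-\tilde x)\|_\infty\le K\tau$. Given $X$, each coordinate of $B(X-\tilde x)$ is a sum of independent centered terms bounded by $3\tau$. Their total variance is at most $5\varepsilon K^2\le\tau^2$. Bernstein's inequality gives

$$\mathbb P(\mathcal G^c)\le2Ne^{-K/4}\le\zeta^2/2.$$

**An auxiliary measure.** Let $\Omega_X$ consist of the $x$ for which every component of $x\oplus X$ has at most $2L$ sites. Let $\pi_X\propto e^E\mathbf 1_{\Omega_X}$. By (S2),

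$$X\in\mathcal C,\quad x\in\mathcal C,\quad |S|\le L\quad\Longrightarrow\quad x^S\in\Omega_X. \tag{5}$$

In particular, $\pi=\pi_X(\cdot\mid\mathcal C)$ when $X\in\mathcal C$. We first work with $z\sim\pi_X$.

**A Peierls estimate.** For nonempty $T$, let $\mathcal B_T$ be the following event: $\mathcal G$ holds, and some union $U$ of components of $z\oplus X$, each meeting $T$, has $|U|\ge|T|/8$ and $\|B_U\|\le1$. We claim that

$$\mathbb P(\mathcal B_T)\le\rho^{|T|}/2. \tag{6}$$

Fix $U$ with $\|B_U\|\le1$. If $U$ is a union of components of $z\oplus X$, then $z^U\in\Omega_X$ and $E(z)-E(z^U)=E(X^U)-E(X)$. The map $z\mapsto z^U$ is injective. Hence the $\pi_X$-probability that $U$ is such a union is at most

$$\min\{1,e^{E(X^U)-E(X)}\}\le e^{(E(X^U)-E(X))/2}.$$

On $\mathcal G$ we have $|Q(X^U)-Q(X)|\le2|U|K\tau+2|U|\le3|U|$. By (2), the last bound is then at most $e^{3|U|/2}\sqrt{\mu_y(X^U)/\mu_y(X)}$. Since $\mathbb E[e^{-y_iX_i}\mid X]=e^{-s/2}$,

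$$\mathbb E\sqrt{\frac{\mu_y(X^U)}{\mu_y(X)}}=e^{-s|U|/2}\sum_x\sqrt{\nu(x)\nu(x^U)}\le e^{-s|U|/2}.$$

To count the sets $U$ of size $m\ge|T|/8$, assign each component to its least element in $T$. This gives at most $2^{m+|T|}(eK^{42})^m\le\Lambda^m$ sets. Therefore

$$\mathbb P(\mathcal B_T)\le\sum_{m\ge|T|/8}\big(\Lambda e^{(3-s)/2}\big)^m\le\sum_{m\ge|T|/8}e^{-0.45sm}\le\rho^{|T|}/2.$$

**Part (i).** Note that $(X\oplus w)\cup(z\oplus w)=(X\oplus w)\cup(z\oplus X)$. Let $S$ be connected, of size $m\in[L,2L]$.

The probability that $X\oplus w$ contains at least $m/8$ sites of $S$ is at most $2^me^{-sm/16}\le\rho^m/2$. The components of $z\oplus X$ that meet $S$ have a union $U$ of size at most $4L^2$, so $\|B_U\|\le4L^2\tau\le1$. Thus, on $\mathcal G$, if $z\oplus X$ contains at least $m/8$ sites of $S$, then $\mathcal B_S$ occurs.

A union bound shows that $(X,z)$ fails to be typical with probability at most

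$$\zeta^2/2+N\sum_{m\ge L}(\Lambda\rho)^m\le\zeta^2. \tag{7}$$

To pass to $\pi$, keep $z$ if both $X$ and $z$ lie in $\mathcal C$. Otherwise replace it by a fresh sample from $\pi$. The result has conditional law $\pi$, and it equals $z$ whenever $(X,z)$ is typical. This proves (i). We use this coupling again below.

**Part (ii).** Let $z,z'$ be independent samples from $\pi_X$. We show that

$$\mathbb P\Big(\mathcal G\text{ and }\big\|B_{(z\oplus X)\cup(z'\oplus X)}\big\|>K^{-16}\Big)\le\zeta. \tag{8}$$

List the components of $z\oplus X$, followed by those of $z'\oplus X$. On $\mathcal G$, let $H'$ be the union of the longest initial segment of this list for which $\|B_{H'}\|\le K^{-16}$. Off $\mathcal G$, let $H'=\emptyset$.

If $T\subseteq H'$ is nonempty, the components that one of the two samples contributes to this segment cover at least half of $T$. By (6), $H'$ is $\rho$-spread.

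On the event in (8), the next component $S$ in the list satisfies $\|B_{H'\cup S}\|>K^{-16}$. There are at most $2N\Lambda^{2L}$ possibilities for $S$. If (8) fails, then for some fixed $S$ with $|S|\le2L$, the event $\mathcal A=\{\|B_{H'\cup S}\|>K^{-16}\}$ has probability at least $K^{-138L}\ge2^{-K}$.

Choose an inclusion-maximal $T_0$ with $\mathbb P(T_0\subseteq H'\mid\mathcal A)\ge(2\rho)^{|T_0|}$. Since $H'$ is $\rho$-spread, $|T_0|\le K$. By maximality, $H'\setminus T_0$ is $2\rho$-spread conditionally on $\mathcal A\cap\{T_0\subseteq H'\}$.

Put $T_1=T_0\cup S$, so that $|T_1|\le3K$. By Lemma 2.1, for some $p\le K^{-400}$ we have $\|B_{R_p\cup T_1}\|>K^{-16}$ with probability at least $1/2$. On the other hand, Lemma 2.2 and a Frobenius bound on the block $T_1\times R_p$ give

$$\mathbb E\|B_{R_p\cup T_1}\|\le\mathbb E\|B_{R_p}\|+2\sqrt{3pK^3}+3K\tau\le K^{-18}.$$

This contradicts Markov's inequality and proves (8).

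Now apply the coupling to all $K$ samples. Except with probability $K\zeta^2+K^2\zeta$, every pair $(X,z^k)$ is typical and no two samples realize the event in (8). Each $z^k\oplus X$ is then scattered, so (S1) gives $|\{i\}^+\cap H|\le KL\le K^2$.

Finally, partition $H$ into $K$ parts, with the $k$th part contained in $z^k\oplus X$. Every block of $B_H$ has norm at most $K^{-16}$. Hence $\|B_H\|\le K^{-15}$. ∎

### A.2 Proof of Theorem 4.4

We sample the spins in order. Suppose a prefix $x_1,\dots,x_{i-1}$ has been chosen, and call the remaining sites *free*.

**The linear program.** Let $S$ be connected, with $1\le|S|\le L$. Call $\omega\in\{-1,1\}^{S^+}$ *admissible* if:

- it agrees with the prefix;
- it differs from $w$ at fewer than $L$ sites;
- when $|S|=L$, it differs from $w$ at fewer than $L/4$ sites of $S$.

For each such $S$, the program has a probability vector $p_S$ supported on the admissible $\omega$. It imposes two families of constraints.

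1. If $|S|<L$ and $j\in S^+\setminus S$, then $p_S$ is the marginal of $p_{S\cup\{j\}}$.
2. Suppose $|S|<L$ and all sites of $S$ are free. The ratio $q=e^{E(\omega^S)-E(\omega)}$ is determined by $\omega$. Whenever $q\le1$, we require
$$|p_S(\omega^S)-\bar q\,p_S(\omega)|\le3\zeta,$$
where $\bar q$ is $q$ rounded down to a multiple of $\zeta$.

The second constraint is vacuous unless $\omega$ or $\omega^S$ is admissible. The program has size $NK^{O(L)}=M^{O(1)}$, and its coefficients have $O(\log M)$ bits. We find a feasible point and draw $x_i$ from its marginal under $p_{\{i\}}$. If there is no feasible point, we set $x_i=w_i$.

**Feasibility.** Call the prefix *good* if $X\in\mathcal C$ and $\pi_X(\mathcal C^c\mid\text{prefix})\le\zeta$. By (7), Doob's maximal inequality and the coupling in A.1, all prefixes of a sample from $\pi$ are good with probability at least $1-2\zeta$.

Fix a good prefix. Let $\pi'$ be $\pi$ conditioned on it, and let $\pi'_S$ be the marginal of $\pi'$ on $S^+$. These marginals are supported on admissible configurations by (S1), and they satisfy constraint 1.

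For constraint 2, let $\mathcal Z$ be the sum of $e^E$ over the elements of $\mathcal C$ that extend the prefix. Then

$$\pi'_S(\omega^S)-q\,\pi'_S(\omega)=\frac1{\mathcal Z}\sum_x e^{E(x^S)}\big(\mathbf 1_{\mathcal C}(x^S)-\mathbf 1_{\mathcal C}(x)\big),$$

where $x$ extends both $\omega$ and the prefix. By (5), a negative term has $x^S\in\Omega_X\setminus\mathcal C$. A positive term has $x\in\Omega_X\setminus\mathcal C$ and $e^{E(x^S)}\le e^{E(x)}$. The terms of each sign therefore contribute at most $\zeta/(1-\zeta)\le2\zeta$. Rounding $q$ adds at most $\zeta$, so $(\pi'_S)$ is feasible.

**Accuracy.** Let $p$ be any feasible point, and let $z\in\mathcal C$ extend the prefix. We claim that

$$p_{\{i\}}(\omega_i\ne z_i)=\sum_S p_S\big(z^S|_{S^+}\big), \tag{9}$$

where $S$ ranges over connected sets of free sites with $i\in S$ and $|S|<L$.

To prove this, start with $S=\{i\}$ and draw $\omega\sim p_S$. Continue only if $\omega_i\ne z_i$. While some $j\in S^+\setminus S$ has $\omega_j\ne z_j$, add the least such $j$ to $S$. Then extend $\omega$ using the conditional law supplied by constraint 1.

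Throughout, $\omega$ and $z$ disagree on all of $S$. The size of $S$ cannot reach $L$, because both would then differ from $w$ at fewer than $L/4$ sites of $S$. So the process stops at a pair $(S,z^S|_{S^+})$ appearing in (9). Each such pair determines the entire exploration, and its probability telescopes to $p_S(z^S|_{S^+})$. This proves (9).

Let $a=\pi'(x_i=1)$ and $\hat a=p_{\{i\}}(\omega_i=1)$. Multiplying (9) by $z_i$ and averaging over $z\sim\pi'$ gives

$$a-\hat a=a(1-\hat a)-(1-a)\hat a=\sum_S\ \sum_{\omega:\,\omega_i=1}\big[\pi'_S(\omega)p_S(\omega^S)-\pi'_S(\omega^S)p_S(\omega)\big].$$

Both $p$ and $\pi'$ satisfy constraint 2. Each bracket is therefore at most $3\zeta(\pi'_S(\omega^*)+p_S(\omega^*))$ in absolute value, where $\omega^*$ is whichever of $\omega,\omega^S$ has the larger value of $E$. Hence $|a-\hat a|\le6\Lambda^L\zeta$.

Coupling the sampler with $\pi$ one spin at a time gives expected error at most $6N\Lambda^L\zeta+2\zeta\le K^{-5L}$. ∎

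### A.3 Proof of Lemma 4.5

Define an ideal sweep on pairs $(x,z)$. At step $i=1,\dots,N$, suppose that:

- $i=\min C$ for a component $C$ of $x\oplus z$;
- $z^C\in\mathcal C$;
- $u=Q(x^C)-Q(x)$ satisfies $|u|\le\eta/4$.

In that case, move to $(x^C,z^C)$ with probability $1-r(u)$. Otherwise do nothing.

The move preserves $x\oplus z$. Since $x=z$ on $C^+\setminus C$, it also preserves $E(x)+E(z)$. It therefore multiplies the weight under $\mu_y\otimes\pi$ by $e^u$. By (3), each step is reversible for $\mu_y\otimes\pi$.

Start at $x=X$ and use a fresh partner for each sweep. Before every step, $(x,z,y)$ has the law of $(X,z^0,y)$. The final $x$ has conditional law exactly $\mu_y$.

At a typical pair, every component $C$ has fewer than $L$ sites and satisfies $z^C\in\mathcal C$. Also $|u|\le2LK\tau+2L^2\tau\le\eta/4$. So while the ideal pair remains typical, its first coordinate can be coupled to agree with Algorithm 1. Lemma 4.3(i) and a union bound over fewer than $NK$ steps finish the proof. ∎

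### A.4 Proof of Theorem 4.6

Call $V:\mathcal X\to\mathbb R$ *$\lambda$-regular* if, for every $x\in\mathcal X$, there are numbers $g_j(x)\ge0$ with $\sum_{j\in H}g_j(x)\le\lambda$ and

$$\big(V(x^D)-V(x)\big)^2\le2^{|D|/L}\sum_{j\in D}g_j(x)\qquad\text{for all }D\subseteq H. \tag{10}$$

Fix a partner $z\in\mathcal X$. Let $\hat V(x)$ be the expectation of $V$ after one sweep from $x$. We prove that **if $V$ is $\lambda$-regular, then $\hat V$ is $(\lambda/2)$-regular.**

This suffices. An indicator function is $N$-regular, so its expectation after $K-1$ sweeps is $N2^{1-K}$-regular. Changing one starting spin at a time bounds its oscillation by $N\sqrt{4N2^{-K}}\le\zeta$.

**Step 1: encoding a sweep.** Fix the starting point $x$. The *root* of a listed component is its least element. For a root $i$ with component $C_i$, put $d_i=2z\mathbf 1_{C_i}$. For other $i$, put $d_i=0$.

The sweep is driven by bits $\xi_1,\dots,\xi_N$. Given the earlier bits, $\xi_i=1$ with probability $p_i=r(u_i)$, where $u_i$ is the change in $Q$ from adding $d_i$ to the current state. The vector $d_i$ is added exactly when $\xi_i=0$.

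Let $\mathbb P$ be the law of the bits, and let $F(\xi)$ be the final state. Put

$$f=V\circ F,\qquad \bar g_j=\mathbb E\,g_j(F(\xi)),\qquad I_i=\mathbb E[f\mid\xi_{<i},\xi_i=1]-\mathbb E[f\mid\xi_{<i},\xi_i=0].$$

Then $f-\mathbb Ef=\sum_i(\xi_i-p_i)I_i$, and $I_i=0$ unless $i$ is a root.

For $j\in H$, let $Z_{ji}=(Bd_i)_j$. The $d_i$ have disjoint supports in $H$, so (4) gives $\|Z\|\le2\sqrt L\,K^{-15}\le K^{-14}$. Define

$$a_j=\max_{0\le m\le N}\Big|\sum_{i>m}Z_{ji}\,r'(u_i)I_i\Big|+\frac1\eta\sum_iZ_{ji}^2|I_i|.$$

For every $\xi$,

$$\|a\|\le2K^{-13}\|I\|. \tag{11}$$

Indeed, each tail $\{i>m\}$ is a disjoint union of dyadic intervals aligned at $N$, with at most one interval from each of at most $K$ levels. At a given level, the squares of the interval sums, added over all intervals and all $j$, total at most $\|Z\|^2\|I\|^2$. So the first part of $a$ has norm at most $K\|Z\|\|I\|$.

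The matrix $(Z_{ji}^2)$ has row and column sums at most $\|Z\|^2$. So the second part has norm at most $K^{-20}\|I\|$.

**Step 2: perturbing a sweep.** Let $\mathbb P'$ be another law of the bits, with conditional probabilities $p_i'\in[\eta/2,2\eta]$. Suppose there are sets $\Pi\subseteq D^*\subseteq H$, with $|\Pi|\le2K^4$ and $|D^*|\le2K^5$, such that

$$p_i'=r(u_i+v_i)\quad\text{for }i\notin\Pi,\qquad\text{where }v_i=\sum_{j\in D^*}e_j(i)Z_{ji}.$$

We assume that, for each $\xi$, the function $i\mapsto e_j(i)$ is bounded by $2$ and is a sum of at most three functions $\pm2\cdot\mathbf 1_{\{i>m\}}$. In the applications, $e(i)$ is the difference between the states of two sweeps just before step $i$.

We have $v_i^2\le4|D^*|\sum_{j\in D^*}Z_{ji}^2$. Hence $|v_i|\le\eta$, and

$$\sum_i\frac{(p'_i-p_i)^2}{p_i(1-p_i)}\le\frac4\eta\Big(4\eta^2|\Pi|+4|D^*|^2\|Z\|^2\Big)\le33K^{-4}.$$

Step $i$ multiplies the conditional second moment of the likelihood ratio by one plus the $i$th summand. Thus $\mathbb E(d\mathbb P'/d\mathbb P)^2\le2$. By Cauchy–Schwarz, every function $\varphi$ of the bits satisfies

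$$(\mathbb E'\varphi)^2\le2\,\mathbb E\varphi^2. \tag{12}$$

Put $\Theta=\sum_i(p'_i-p_i)I_i$. The martingale representation of $f$ gives

$$\mathbb E'f-\mathbb Ef=\mathbb E'\Theta. \tag{13}$$

If $p'$ and $p$ agree on an initial segment of indices, then (12) and (13) also hold conditionally on the bits in that segment.

Taylor's formula gives $|p_i'-p_i-r'(u_i)v_i|\le2v_i^2/\eta+3\eta\mathbf 1_\Pi(i)$. Therefore

$$|\Theta|\le8|D^*|\sum_{j\in D^*}a_j+3\eta\sum_{i\in\Pi}|I_i|. \tag{14}$$

**Step 3: bounding the influences.** Fix a root $i$, and let $\xi^{(i)}$ be $\xi$ with bit $i$ reversed. Set $p'_k(\xi)=p_k(\xi^{(i)})$. This agrees with $p_k$ for $k\le i$. Step 2 applies with $D^*=C_i$ and $\Pi=\emptyset$, and (13) yields

$$|I_i|=\Big|\mathbb E'\big[f(\xi^{(i)})-f(\xi)+\Theta\ \big|\ \xi_{\le i}\big]\Big|.$$

Since $F(\xi^{(i)})=F(\xi)^{C_i}$, the bounds (10), (12) and (14) give

$$\mathbb EI_i^2\le8\sum_{j\in C_i}\bar g_j+256L^3\sum_{j\in C_i}\mathbb Ea_j^2.$$

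Summing over roots and using (11), we get $\mathbb E\|I\|^2\le8\lambda+\frac12\mathbb E\|I\|^2$. Consequently,

$$\mathbb E\|I\|^2\le16\lambda,\qquad \mathbb E\|a\|^2\le64K^{-26}\lambda. \tag{15}$$

**Step 4: changing the start on a small set.** Let $D\subseteq H$ with $|D|\le K^2$. Let $\mathbb P'$ and $F'$ describe the sweep from $x^D$. Call a component *private* if it is listed in exactly one of the two sweeps. Let $D^*$ be the union of the private components, and $\Pi$ the set of their roots.

Every private component meets $D^+\cap H$, which has at most $K^4$ sites by (4). Hence $|\Pi|\le2K^4$ and $|D^*|\le2K^5$.

When driven by the same bits, the two sweeps propose the same $d_i$ for $i\notin\Pi$. After the initial copying, their states differ only on $D^*$, and each spin changes at most once in each sweep. So Step 2 applies. Write

$$\hat V(x^D)-\hat V(x)=(\mathbb E'f-\mathbb Ef)+\mathbb E'\big[V(F')-V(F)\big].$$

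By (12)–(14), the first term satisfies

$$(\mathbb E'f-\mathbb Ef)^2\le\sum_{j\in D^*}\big(2^{11}K^{15}\,\mathbb Ea_j^2+72K^{-12}\,\mathbb EI_j^2\big). \tag{16}$$

For the second term, let $\xi^\circ$ be $\xi$ with its bits in $\Pi$ set to zero, and let $k=\sum_{i\in\Pi}\xi_i$. Then $F(\xi^\circ)=F'(\xi^\circ)$. Both $F(\xi)$ and $F'(\xi)$ differ from this state at no more than $kL$ sites, all in $D^*$. By (10),

$$\big(V(F')-V(F)\big)^2\le4\cdot2^k\,\mathbf 1_{\{k\ge1\}}\sum_{j\in D^*}g_j(F(\xi^\circ)).$$

Let $\mathbb P^\circ$ give each bit in $\Pi$ conditional probability $\eta$, and each other bit conditional probability $p_i(\xi^\circ)$. This law has three properties.

- The variables $k$ and $\xi^\circ$ are independent.
- The law of $\xi^\circ$ is at most $(1-2\eta)^{-|\Pi|}\,\mathbb P\le2\mathbb P$.
- $\mathbb E^\circ[2^k\mathbf 1_{\{k\ge1\}}]=(1+\eta)^{|\Pi|}-(1-\eta)^{|\Pi|}\le6K^{-4}$.

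The sweep from $x^D$ driven by $\xi$ and the sweep from $x$ driven by $\xi^\circ$ again differ only on $D^*$. So the computation behind (12) also gives $(\mathbb E'\varphi)^2\le2\mathbb E^\circ\varphi^2$. It follows that

$$\big(\mathbb E'[V(F')-V(F)]\big)^2\le96K^{-4}\sum_{j\in D^*}\bar g_j. \tag{17}$$

By (15)–(17), there are numbers $h_j\ge0$, which depend on $x$ but not on $D$, such that

$$\big(\hat V(x^D)-\hat V(x)\big)^2\le\sum_{j\in D^*}h_j,\qquad \sum_{j\in H}h_j\le200K^{-4}\lambda. \tag{18}$$

**Step 5: moving the weights from $D^*$ to $D$.** For $j\in H$, define $S_j$ as follows.

- If $j\notin x\oplus z$, let $S_j=\{j\}$.
- If $j$ lies in a component of $x\oplus z$ with fewer than $L$ sites, let $S_j$ be that component.
- Otherwise, let $S_j$ be a connected subset of that component with $L$ sites, containing $j$.

Suppose $D$ misses $S_j^+$. Then $j$ is in no listed component in either sweep, or it is in the same listed component in both. In either case $j\notin D^*$.

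Set $\hat g_i=\sum_{j:\,i\in S_j^+}h_j$ for $i\in H$. Since $|S_j^+\cap H|\le K^3$, (18) gives $\sum_i\hat g_i\le200\lambda/K\le\lambda/4$, and

$$\big(\hat V(x^D)-\hat V(x)\big)^2\le\sum_{i\in D}\hat g_i\qquad\text{whenever }|D|\le K^2.$$

This holds at every $x$. In particular, every single-spin difference of $\hat V$ is at most $\sqrt\lambda/2$. For $|D|>K^2$ we have $2^{|D|/L}\ge2^K\ge N^2$, and so

$$\big(\hat V(x^D)-\hat V(x)\big)^2\le\frac{|D|^2\lambda}4\le2^{|D|/L}\,|D|\,\frac{\lambda}{4N}.$$

The weights $\hat g_i+\lambda/(4N)$ therefore show that $\hat V$ is $(\lambda/2)$-regular. ∎

### A.5 Proofs of Theorem 4.2 and Corollary 4.7

Algorithm 1 solves $KN$ linear programs of size $M^{O(1)}$ and performs fewer than $K$ sweeps. Since $K\le M$, it runs in time $M^{O(1)}$.

We bound the expected error in three stages.

1. Replace the $K$ approximate samples by exact samples from $\pi$. By Theorem 4.4, this costs at most $K^{1-5L}$.
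2. Replace the starting point $z^0$ by $X$. Condition on $X$, $y$ and all the samples, and apply Lemma 4.3(ii) and Theorem 4.6. By convexity of total variation, this costs at most $2K^2\zeta+\zeta$.
3. Apply Lemma 4.5, which costs at most $NK\zeta^2$.

The total is at most $K^{-L}\le\delta$. This proves Theorem 4.2.

For Corollary 4.7(a), each coordinate of the average has conditional variance at most $1/n$. Its squared bias is at most $4\,d_{\rm TV}(\hat\mu_y,\mu_y)$. Part (b) follows from $\mathbb E_y\mu_y=\nu$ and the triangle inequality. ∎

### A.6 Proof of Theorem 4.8

We encode each vertex of a MaxCut instance as a sum of many spins, which the observation cannot resolve.

**The instance.** Let the graph have $n$ vertices and adjacency matrix $A_0$. Choose the least $N$ with $\gamma=\gamma(N)\ge n^{15/\theta}$. Let $k$ be the largest odd integer not exceeding $\gamma/(3n^2)$. For large $n$, we have $k\ge\gamma/(4n^2)$ and $nk\le N$.

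Give each vertex $v$ a block of $k$ spins, with sum $S_v$. The remaining spins do not interact. Set $b=0$, and on the blocks set

$$\beta W=(nA_0+2n^2I)\otimes\mathbf 1_k\mathbf 1_k^\top.$$

Then $\|\beta W\|\le3n^2k\le\gamma$, and

$$\nu(x)\propto\exp\Big(-n\sum_{uv\text{ edge}}S_uS_v-n^2\sum_vS_v^2\Big).$$

**A sample gives a maximum cut.** Each $S_v$ is odd, and

$$|S_uS_v|-1\le\tfrac12(S_u^2-1)+\tfrac12(S_v^2-1).$$

The number of block configurations with a given sum is largest at the sums $\pm1$. So the probability of a vector $S$ is at most that of $\operatorname{sign}(S)$, multiplied by $\exp\big(-\frac{n^2}2\sum_v(S_v^2-1)\big)$.

Among vectors in $\{-1,1\}^n$, a non-maximum cut has at most $e^{-2n}$ times the probability of a maximum cut. Hence, with probability $1-o(1)$, the vector $S$ lies in $\{-1,1\}^n$ and is a maximum cut.

**The observation can be simulated.** The densities of $\mathcal N(\pm s,s)$ have common mass

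$$\varepsilon'=2\,\mathbb P(\mathcal N(0,1)>\sqrt s)\ge\gamma^{-1+\theta/3}$$

for large $n$. Therefore $y$ can be generated from a copy of $X$ in which each spin is erased independently with probability $\varepsilon'$.

Given $S$, the blocks are independent and uniform subject to their sums. Consider one block, and condition on its set of $m$ erased positions. Under $S_v=1$, let $h$ be the number of erased plus spins. The likelihood ratio of $S_v=-1$ to $S_v=1$ for the revealed spins is

$$\binom m{h-1}\Big/\binom mh=\frac h{m+1-h}.$$

The variable $2h-m$ has mean $m/k\in[0,1]$ and variance at most $m$. The total variation distance between the two laws is thus

$$\mathbb E\,\frac{(m+1-2h)_+}{m+1-h}\le\frac{2\,\mathbb E|m+1-2h|}{m+1}\le\frac2{\sqrt{m+1}}.$$

Since $\mathbb E[1/(m+1)]\le1/(k\varepsilon')$, averaging over erasures gives distance at most $2/\sqrt{k\varepsilon'}\le4n^{-3/2}$ per block. So the law of $y$ is within $o(1)$ of its conditional law given $S=(1,\dots,1)$. That conditional law is easy to sample and does not depend on the edges.

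**Conclusion.** Run the assumed algorithm on this simulated observation. Its output is within $1/4+o(1)$ of $\nu$, so it gives a maximum cut with probability at least $3/4-o(1)$.

In case (a), the total time is polynomial in $n$. In case (b), it is $\exp(O(n^{15/(a\theta)}))=2^{o(n)}$. This contradicts the randomized exponential time hypothesis, by sparsification (Impagliazzo et al., 2001) and the standard linear-size reduction from 3SAT to MaxCut. ∎

### A.7 Proof of Proposition 4.9

With probability tending to one, $\|y\|_1\le N(s+\sqrt s)\le3\gamma N/20$. Each of the two constant configurations has unnormalized posterior weight at least $e^{\gamma N/2-\|y\|_1}$. The set $\{|\sum_ix_i|\le1\}$ has total weight at most $2^Ne^{\gamma/(2N)+\|y\|_1}$.

Every single-spin move that changes $\mathbf 1\{\sum_ix_i>0\}$ has an endpoint in this set. Using that indicator as a test function bounds the spectral gap by

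$$2N\cdot2^N\exp\Big(\frac\gamma{2N}+2\|y\|_1-\frac{\gamma N}2\Big)\le e^{-\gamma N/10}$$

for large $N$. ∎
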